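# The Price of a Mismatched Expert in Offline State-Occupancy Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

SMODICE (Ma et al., 2022) treats offline imitation from observations, mismatched experts and success examples as one state-occupancy matching problem, under the assumption that the offline data cover the expert's states. We determine, up to polynomial factors, how much data this problem needs in finite MDPs. Suppose that the data are trajectories of a policy that covers the expert within a factor $C$ and takes every action with probability at least $1/B$. The learner must compete, within $\epsilon<1-1/C$ in total variation, with every imitator whose KL-divergence to the expert is at most $K$. For fixed $B,C,\epsilon$ and $0<K<\infty$, horizon $H\to\infty$, and polynomially many states, the minimax number of trajectories is
$$\exp\Big(\sqrt{2KH\log B/\epsilon}+O(\log H)\Big).$$
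This lies strictly between the polynomial cost of matched experts and the exponential cost of examples, and one formula covers all three. The key step shows that occupancy ratios must build up gradually along a trajectory, which makes a deterministic combination lock essentially the hardest instance among all stochastic MDPs.

## 1. Introduction

Offline imitation learning (IL) combines a description of an expert's behavior with logged data of unknown quality. Ma et al. (2022) observed that the objective
$$\min_\pi \mathrm D_{\rm KL}\big(d^\pi(s)\,\|\,d^E(s)\big) \tag{1}$$
refers to neither the expert's actions nor its dynamics. Their algorithm, SMODICE, therefore applies to (i) observations of an expert in the imitator's MDP, (ii) observations of an expert with different dynamics, and (iii) examples of success states.

Their derivation asks only that the data cover the expert's states. Their finite-sample result (Theorem 4 there), however, depends on the smallest data occupancy over *all* state-action pairs. One would like a polynomial guarantee for the learned policy that depends on expert coverage instead.

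We show how far such a guarantee can go. The obstacle is that an imitator with a different body may need a detour through states that the expert rarely visits. Objective (1) averages over time, so a short detour costs little, even when the rest of the episode depends on it. There is also a limit to this effect. When the data come from an exploring policy, the imitator can only leave the well-covered region gradually, and (1) charges it for every step. Reaching states that $n$ trajectories miss costs about $\log^2 n/(2H\log B)$ per unit of probability, for $\log H\ll\log n\ll H$.

Under expert coverage and action coverage, we prove three main results:

1. Upper and lower bounds on the sample complexity for every mismatch $K\in[0,\infty]$, which agree up to polynomial factors once enough states are allowed (Theorem 1).
2. The optimal approximation factor for (1) itself, with its leading constant, when $d^E$ is bounded below and $\log H\ll\log n\ll H$ (Theorem 2).
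3. The long-horizon exponent when mismatch is measured by any superlinear $f$-divergence (Theorem 3).

**Pedagogical example.** Take $H=1000$ and two actions. Half of the episodes start at the goal. The others start at a walkway of 50 steps, where the wrong action at any step drops the imitator into a pit. The expert falls off as often as a random agent does, but it can swim to the goal. Random-agent data cover this expert within a factor of 2. The imitator that crosses the walkway is within $0.43$ of the expert in KL-divergence and within $0.025$ in total variation. Yet with $10^{13}$ trajectories, every learner does worse by more than $0.23$ in total variation, with probability at least $1/2$, on some walkway. These numbers follow from Lemma 3.

## 2. Preliminaries

**Markov decision processes.** The imitator acts in a finite MDP $(\mathcal S,\mathcal A,T,\mu_0,\gamma)$. We define the horizon $H\ge1$ by $\gamma=e^{-1/H}$, so that
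$$\frac{\gamma}{1-\gamma}\le H\le\frac1{1-\gamma}\le 2H .$$
The state occupancy of a policy is $d^\pi(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr^\pi(s_t=s)$. Every occupancy is attained by a stationary policy (Puterman, 1994), so we take comparator policies to be stationary.

**Divergences.** We write $\mathrm D_{\rm TV}(d,d')=\sum_s(d(s)-d'(s))_+$. This is the largest gap in normalized return over state rewards in $[0,1]$. We also write $\mathrm D_f(d\|d')=\sum_s d'(s)f(d(s)/d'(s))$. Here $f$ is continuous and convex, and is normalized so that $f\ge0$ and $f(1)=0$. KL-divergence corresponds to $f(u)=u\log u-u+1$. We call $f$ *superlinear* if $f(u)/u\to\infty$. In that case $\mathrm D_f=\infty$ whenever $d(s)>0=d'(s)$ for some $s$.

**Offline imitation learning.** The learner knows $\mu_0$ and, as in the tabular analysis of Ma et al., the exact expert occupancy $d^E$. It does not know $T$. It receives $n$ independent trajectories of a stationary behavior policy $\pi^O$, whose occupancy is $d^O$.

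Our lower bounds allow infinite trajectories and history-dependent output policies. Our upper bounds use one transition from each trajectory, taken at time $t$ with probability $(1-\gamma)\gamma^t$. These transitions are i.i.d., with $(s,a)\sim d^O(s)\pi^O(a\mid s)$.

## 3. The Sample Complexity of State Matching

We first state the main theorem (Section 3.1) and give the algorithm that attains it (Section 3.2). We then treat objective (1) directly (Section 3.3), other divergences (Section 3.4), and variations of the setting (Section 3.5). Appendix A contains all proofs.

### 3.1 Coverage and Mismatch

**Assumption 1 (expert coverage).** $d^E(s)\le C\,d^O(s)$ for all $s$.

This is the quantitative form of Assumption 1 of Ma et al. In their notation, the best constant is $C=e^{R_{\max}}$.

**Assumption 2 (action coverage).** For an integer $B\ge2$, we have $\pi^O(a\mid s)\ge1/B$ for all $s,a$. We write $b=\log B$.

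A random agent has $B=|\mathcal A|$. Some such condition is needed even for matched experts, since the data cannot distinguish two actions that are never logged.

For $K\in[0,\infty]$, let $\Pi_K=\{\pi:\mathrm D_{\rm KL}(d^\pi\|d^E)\le K\}$. When this set is nonempty, it contains the solution of (1). Define
$$\mathrm{Reg}(\hat\pi)=\mathrm D_{\rm TV}(d^{\hat\pi},d^E)-\min_{\pi\in\Pi_K}\mathrm D_{\rm TV}(d^\pi,d^E).$$
Consider all instances that have at most $S$ states, satisfy Assumptions 1 and 2, and have $\Pi_K\neq\emptyset$. Let $n^*$ be the least $n\ge1$ for which some learner achieves $\mathrm{Reg}\le\epsilon$ with probability at least $3/4$ on each of them.

**Theorem 1.** *Let $0<\epsilon<1-1/C$ and $K\in[0,\infty]$. Let $\psi(x)=e^x-1-x$ for $x\ge0$, and set*
$$k^*=H\min\left\{\psi^{-1}\Big(\frac{K}{\epsilon bH}\Big),\ \log\frac{1-1/C}{\epsilon}\right\}. \tag{2}$$
*Then*
$$n^*\le \mathrm{poly}(S,B,C,H,1/\epsilon)\cdot B^{k^*}.$$
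*Furthermore, if $S\ge k^*+1$, then*
$$n^*\ge\frac{\epsilon}{32B^3H}\cdot B^{k^*}.$$
*The lower bound holds with deterministic imitator dynamics and a known, uniformly random behavior policy.*

Informally, $k^*$ is the length of the longest hidden detour that fits within the mismatch budget and is still worth $\epsilon$. For finite $K$, only one occupancy in the hard instance has finite KL-divergence to the expert. That occupancy is also the population solution of SMODICE's regularized objective, whose reward $\log(d^E/d^O)$ is $-\infty$ at the pit. The lower bound therefore applies to competing with SMODICE's own target.

By the *long-horizon regime* we mean that $B$, $C$ and $\epsilon<1-1/C$ are fixed, $H\to\infty$, and $S$ is polynomial in $H$ with $S/H\to\infty$. Since $\psi^{-1}(y)=\sqrt{2y}+O(y)$ as $y\to0$, Theorem 1 gives the following in this regime.

| Supervision | Mismatch | $\log n^*$ |
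|---|---|---|
| Matched expert | $K=0$ | $O(\log H)$ |
| Mismatched expert | fixed $0<K<\infty$ | $\sqrt{2KH\log B/\epsilon}+O(\log H)$ |
| Examples (Section 4) | $K=\infty$ | $H\log B\cdot\log\frac{1-1/C}{\epsilon}+O(\log H)$ |

If $K$ varies with $H$, then (2) shows that polynomially many trajectories suffice **if and only if** $K=O(\log^2H/H)$.

### 3.2 Pessimistic State Matching

The upper bound is attained by a standard form of pessimism. It takes a convex loss $\ell$ on state distributions, which is $\mathrm D_{\rm TV}(\cdot,d^E)$ for Theorem 1. It needs neither $K$ nor $C$.

> **Algorithm 1** (loss $\ell$, accuracy $\eta$)
>
> 1. Set $m=\lceil (H/\eta)^2(S+\log(8SB))\rceil$. Call a pair $(s,a)$ *known* if it was sampled at least $m$ times.
> 2. Estimate each known pair's transitions from its first $m$ samples. Send all other pairs to a new absorbing state $\bot$. Let $\hat d^\pi$ denote occupancies in this model.
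> 3. Return a stationary policy minimizing $\bar\ell(\hat d^\pi)$, where $\bar\ell(d)=\max_{x\in\mathcal S}\ell\big(d|_{\mathcal S}+d(\bot)\delta_x\big)$.

Step 3 is a convex program over state-action occupancies.

Against a comparator $\pi$, the algorithm loses roughly the discounted probability that $\pi$ ever visits a state where $w=d^\pi/d^O$ exceeds $n$. The new ingredient is a sharp bound on this probability (Lemma 1). A path on which $w$ reaches $B^k$ has, with high probability and up to polynomial slack, just visited states where $w$ is at least $B^{k-1},B^{k-2},\dots$. Together these visits contribute about $bk^2/(2H)$ to the KL-divergence when $k\ll H$.

### 3.3 Approximating the KL Objective

To score the learner by (1) itself, we bound $d^E$ from below, so that a single mistake has finite cost.

**Theorem 2.** *In the long-horizon regime with $C\ge2$, suppose that $\log H=o(\log n)$, $\log n=o(H)$ and $2\log n\le L\le H^{O(1)}$. Consider the instances satisfying Assumptions 1 and 2 and $\min_s d^E(s)\ge e^{-L}$. Let $\alpha^*$ be the infimum of those $\alpha$ for which some learner achieves*
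$$\mathrm D_{\rm KL}(d^{\hat\pi}\|d^E)\le\alpha\min_\pi \mathrm D_{\rm KL}(d^\pi\|d^E)+1/H$$
*with probability at least $3/4$ on each of them. Then*
$$\alpha^*=(2+o(1))\,\frac{HL\log B}{\log^2n}.$$

In particular, $\alpha^*\to\infty$. In this setting, no change of regularizer or estimator gives a constant-factor approximation to (1) from $e^{o(H)}$ trajectories.

### 3.4 Mismatch in Other $f$-Divergences

Let $n_f^*$ be defined as $n^*$ is, with $\mathrm D_f$ replacing KL-divergence in $\Pi_K$.

**Theorem 3.** *Fix a superlinear $f$ and $0<K<\infty$. Define $N_f$ by*
$$\int_1^{N_f}\frac{f(u)}{u^2}\,du=\frac{KH\log B}{\epsilon}.$$
*In the long-horizon regime, $\log n_f^*=(1+o(1))\log N_f+O(\log H)$.*

For the $\chi^2$-divergence, $N_f=\Theta(H)$. Thus bounded $\chi^2$ mismatch can be handled with polynomial data, while bounded KL mismatch cannot.

### 3.5 Variations of the Setting

**Small changes of dynamics.** The hardness persists when the two embodiments are nearly identical.

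**Proposition 1.** *In the long-horizon regime, fix $0<K<\infty$ and $\delta\in(0,1)$. There is a constant $\lambda$ such that $\log n^*\ge(1-\delta)\sqrt{2KHb/\epsilon}$ for all large $H$, even if the expert's transition kernel differs from $T$ at only one state, and there by $\lambda/H$ in total variation.*

**Data that are not trajectories.** The square root comes from $d^O$ being an occupancy of the imitator's MDP. Without that property, four states suffice to make the exponent linear in $H$.

**Proposition 2.** *Suppose instead that the transitions are i.i.d. with $(s,a)\sim d^O(s)\pi^O(a\mid s)$, where $d^O$ is an arbitrary distribution and Assumptions 1 and 2 hold. If $C\ge1$, $S\ge4$, $H\ge3$, $0<\epsilon\le1/4$ and $K<\infty$, then*
$$\tfrac14e^{KH/(4\epsilon)}\le n^*\le \mathrm{poly}(S,B,C,H,1/\epsilon)\,e^{4KH/\epsilon}.$$

**Large state spaces.** Lemma 1 does not involve the number of states, so the upper bound extends to model classes.

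**Proposition 3.** *If the learner is given a finite class $\mathcal T$ containing $T$, then the upper bound of Theorem 1 holds with $\log(8|\mathcal T|)$ in place of $S$.*

## 4. Offline Imitation from a Success Example

**Problem setting.** Suppose that there is a single success state $g$. The teleporting expert of Ma et al. then has $d^E=\delta_g$, and $\mathrm D_{\rm TV}(d^\pi,d^E)=1-d^\pi(g)$. With $K=\infty$, regret is the loss in discounted success probability, which is the objective of Eysenbach et al. (2021). Assumption 1 says that the behavior policy already has success probability at least $1/C$.

**Proposition 4.** *For $K=\infty$, both bounds of Theorem 1 remain true when $d^E$ is restricted to be a point mass.*

Under the same coverage assumptions, the three settings of SMODICE therefore have sample complexities $H^{O(1)}$, $e^{\Theta(\sqrt H)}$ and $e^{\Theta(H)}$ in the long-horizon regime.

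## 5. Related Work

**Learning from policy-induced data.** The closest work is Xiao et al. (2022). Using the combination lock of Whitehead (1991), they show that offline RL from a logging policy needs about $|\mathcal A|^{\min\{S,\,H\log(1/2\epsilon)\}}$ episodes, and they give nearly matching upper bounds. Our hard MDP is the same kind of lock, and the endpoint $K=\infty$ is essentially their result with the dependence on $C$ added. Their setting has no expert or mismatch budget. Our contribution is the exponent for finite $K$, and especially the proof that no stochastic MDP is substantially harder than a lock with the same budget.

**Partial coverage.** Polynomial guarantees are known when the data cover a comparator in the learner's own MDP (Chang et al., 2021; Rashidinejad et al., 2021; Uehara & Sun, 2022). The endpoint $K=0$ follows from this line of work. Algorithm 1 borrows its absorbing state from Kidambi et al. (2020), and Proposition 3 uses the likelihood-based pessimism of Uehara and Sun. Accounting for the mass that leaves the covered region is also a familiar device, as in the clipped occupancies of Huang et al. (2023).

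**Mismatch and misspecification.** Zhang et al. (2026) prove that offline IL with a misspecified policy class must pay for the largest density ratio between the best student and the expert, already in contextual bandits. Liu et al. (2026) study approximation coefficients for reverse-KL policy distillation. Both concern an expert whose actions are observed, whereas we constrain only an average divergence between state occupancies. Chatterjee and Diaconis (2018) relate the cost of importance sampling to $e^{\mathrm D_{\rm KL}}$ for a single pair of distributions. Yan et al. (2023) and Sikchi et al. (2024) identify weaknesses of SMODICE and propose alternatives. Our lower bounds apply to those methods too.

## 6. Conclusion

Under expert and action coverage, we have characterized the sample complexity of offline state-occupancy matching up to polynomial factors, provided $S\ge k^*+1$. In the long-horizon regime, expert coverage gives a polynomial guarantee exactly when the KL mismatch is $O(\log^2H/H)$. We have not optimized the polynomial factors, and the right exponent for smaller state spaces remains open.

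## A. Proofs

### A.1 Technical Lemmas

For a stationary policy $\pi$ and $W\ge1$, let $U=\{s:d^\pi(s)>Wd^O(s)\}$. Let $\tau$ be the first time that the trajectory is in $U$, and set $p_W(\pi)=\mathbb E^\pi[\gamma^\tau]$, with $\gamma^\infty=0$.

**Lemma 1 (gradual growth).** *Suppose that Assumptions 1 and 2 hold. For an integer $k\ge1$ and $0<\eta\le1/3$, set*
$$W=2HC(k+1)B^k/\eta^2,\qquad \bar p=(p_W(\pi)-\eta)_+ .$$
*Then every nondecreasing $\phi:[0,\infty]\to[0,\infty]$ that is finite on $[0,\infty)$ satisfies*
$$\mathbb E_{s\sim d^\pi}\,\phi\Big(\frac{d^\pi(s)}{d^E(s)}\Big)\ \ge\ \bar p\,(1-\gamma)\sum_{i=0}^{k-1}\gamma^{i-k}\phi(B^i/\eta).$$

*Proof.* Let $P_\pi$ and $P_O$ be the state transition matrices of $\pi$ and $\pi^O$. Assumption 2 and the definition of $d^O$ give, entrywise,
$$P_\pi^j\le B^jP_O^j,\qquad \gamma^j\,d^OP_O^j\le d^O. \tag{3}$$
In particular, $\pi$ only reaches states with $d^O>0$, and we restrict to these. Let $w=d^\pi/d^O$ and $Q=2H(k+1)/\eta$, so that $W=CQB^k/\eta$.

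We first show that fast increases of $w$ are rare. Let $E_{t,j}$ be the event $w(s_{t+j})>QB^jw(s_t)$. If $w(y)>QB^jw(x)$, then
$$d^\pi(x)P_\pi^j(x,y)\le B^jw(x)\,d^O(x)P_O^j(x,y)\le\frac{w(y)}Q\,d^O(x)P_O^j(x,y).$$
Summing over such pairs $(x,y)$ and using (3),
$$\sum_{t\ge0}\gamma^{t+j}\Pr{}^\pi(E_{t,j})\le\frac1{(1-\gamma)Q}\sum_y w(y)d^O(y)\le\frac{2H}Q. \tag{4}$$

Early visits to $U$ are also rare. Since $d^O(U)\le1/W$,
$$\mathbb E^\pi[\gamma^\tau;\tau<k]\le B^k\sum_{t\ge0}\gamma^t\Pr{}^{\pi^O}(s_t\in U)\le\frac{2HB^k}W\le\frac{2H}Q. \tag{5}$$

Let $\mathcal E$ be the event that $k\le\tau<\infty$ and none of the events $E_{\tau-j,j}$, $1\le j\le k$, occurs. For each $j$, the left side of (4) bounds $\mathbb E^\pi[\gamma^\tau;\,k\le\tau<\infty,\,E_{\tau-j,j}]$. Together with (5), this gives
$$\mathbb E^\pi[\gamma^\tau;\mathcal E]\ge\big(p_W(\pi)-2H(k+1)/Q\big)_+=\bar p .$$
On $\mathcal E$, Assumption 1 gives, for $1\le j\le k$,
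$$\frac{d^\pi(s_{\tau-j})}{d^E(s_{\tau-j})}\ge\frac{w(s_{\tau-j})}C\ge\frac W{CQB^j}=\frac{B^{k-j}}\eta .$$
The expectation in the lemma equals $(1-\gamma)\,\mathbb E^\pi\sum_t\gamma^t\phi\big(d^\pi(s_t)/d^E(s_t)\big)$. Keeping only the event $\mathcal E$ and the times $\tau-k,\dots,\tau-1$ proves the claim. ∎

Define $G(k)=(1-\gamma)\sum_{i=0}^{k-1}i\gamma^{i-k}$. Then $G(k+1)-G(k)=\gamma^{-k}-1$, so $G(k)=\sum_{i=0}^{k-1}(e^{i/H}-1)$. Comparison with an integral gives
$$H\psi\big((k-1)/H\big)\le G(k)\le H\psi(k/H). \tag{6}$$
We apply Lemma 1 with $\phi(u)=(\log u-1)_+$, which satisfies $u\phi(u)\le u\log u-u+1$, and with $\phi(u)=(1-1/u)_+$. The results are
$$\mathrm D_{\rm KL}(d^\pi\|d^E)\ge\bar p\,b\,G(k), \tag{7}$$
$$\mathrm D_{\rm TV}(d^\pi,d^E)\ge(1-\eta)\,\bar p\,(\gamma^{-k}-1). \tag{8}$$

**Lemma 2 (pessimism).** *Suppose that Assumption 2 holds, with $d^O$ any state distribution. Let $\ell$ be continuous and convex, with $|\ell(d)-\ell(d')|\le\Lambda\,\mathrm D_{\rm TV}(d,d')+\zeta$ for all $d,d'$. Let $0<\eta\le1$ and $n\ge16HSBmW/\eta$. With probability at least $3/4$, the output of Algorithm 1 satisfies, for all stationary $\pi$,*
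$$\ell(d^{\hat\pi})\le\ell(d^\pi)+\Lambda\big(p_W(\pi)+3\eta\big)+3\zeta .$$

*Proof.* There are at most $SB$ pairs. Let $\rho=8Bm/n$ and $R=\{s:d^O(s)<\rho\}$. A pair with $s\notin R$ has expected count at least $8m$. By the Chernoff bound, all such pairs are known, except with probability $SBe^{-m}\le1/8$.

View each pair's next states as drawn from a presampled i.i.d. list. By Hoeffding's inequality and a union bound over subsets of $\mathcal S$, every estimated row is within $\eta/H$ of the true row in total variation, except with probability $SB\,2^Se^{-2m\eta^2/H^2}\le1/8$. Assume that neither exception occurs.

Let $\tilde d^\pi$ denote occupancies in the model that uses $T$ on known pairs and sends the others to $\bot$. Coupling this model with the estimated one gives, for every $\pi$,
$$\mathrm D_{\rm TV}(\hat d^\pi,\tilde d^\pi)\le\frac\gamma{1-\gamma}\cdot\frac\eta H\le\eta .$$
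The state $\bot$ can only be entered from $R$. Hence
$$\tilde d^\pi(\bot)\le p_W(\pi)+\frac{d^\pi(R\setminus U)}{1-\gamma}\le p_W(\pi)+2HSW\rho\le p_W(\pi)+\eta .$$

On $\mathcal S$ we have $\tilde d^\pi\le d^\pi$. So $d^\pi$ is a convex combination of the distributions $\tilde d^\pi|_{\mathcal S}+\tilde d^\pi(\bot)\delta_x$, each of which is within $\tilde d^\pi(\bot)$ of it. Therefore
$$\ell(d^\pi)\le\bar\ell(\tilde d^\pi)\le\ell(d^\pi)+\Lambda\tilde d^\pi(\bot)+\zeta .$$
Merging $\bot$ with a state does not increase total variation, so $\bar\ell$ obeys the same continuity bound as $\ell$. The optimality of $\hat\pi$ then gives
$$\ell(d^{\hat\pi})\le\bar\ell(\tilde d^{\hat\pi})\le\bar\ell(\tilde d^\pi)+2(\Lambda\eta+\zeta).$$
The last three displays prove the claim. ∎

**The lock.** Fix $k\ge1$, $0<q\le1-1/C$ and a code $(a_0^*,\dots,a_{k-1}^*)\in\{1,\dots,B\}^k$. The states are $x_0,\dots,x_{k-1}$, an absorbing goal $g=x_k$, and an absorbing pit $z$. At $x_i$, action $a_i^*$ leads to $x_{i+1}$, and the other $B-1$ actions lead to $z$. Let $\mu_0=q\delta_{x_0}+(1-q)\delta_g$, and let $\pi^O$ be uniform.

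For $\sigma\in[0,d^O(z)]$, define the expert occupancy by
$$d^E(x_i)=d^O(x_i)=q(1-\gamma)(\gamma/B)^i,\qquad d^E(z)=\sigma,$$
with the remaining mass on $g$. This is the occupancy of a random agent whose falls end at $z$ with probability $\sigma/d^O(z)$, and at $g$ otherwise. It does not depend on the code. Assumption 1 holds because $d^O(g)\ge1-q\ge1/C$.

Let $d^*$ be the occupancy of the policy that enters the code, and put $p=q\gamma^k$. Let $v(\pi)$ be the probability that $\pi$ reaches $g$ from $x_0$.

**Lemma 3 (hard instance).** *The lock has the following properties.*

*(a) $\mathrm D_{\rm KL}(d^*\|d^E)\le p\,b\,G(k)+C\sigma$.*

*(b) Every policy satisfies $d^\pi(z)\ge p(1-v(\pi))$ and*
$$\mathrm D_{\rm TV}(d^\pi,d^E)-\mathrm D_{\rm TV}(d^*,d^E)\ge p(1-v(\pi))-2\sigma .$$

*(c) If $0<\theta\le1$ and $1\le n\le\theta B^{k-1}/16$, then for every learner there is a code under which $\Pr(v(\hat\pi)<\theta)\ge1/2$.*

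*Proof.* (a) We have $d^*(x_i)=q(1-\gamma)\gamma^i=B^id^E(x_i)$, so these states contribute exactly $pbG(k)$. The pit contributes zero. Since $d^*(g)\le d^E(g)+\sigma$ and $d^E(g)\ge1/C$, the goal contributes at most $\log(1+C\sigma)\le C\sigma$.

(b) A failed attempt is in the pit by time $k$, which gives the first claim. For the second, note that $d^\pi(g)=1-q+p\,v(\pi)$. When $\sigma=0$, the only state where $d^E$ can exceed $d^*$ is $g$. Thus $\mathrm D_{\rm TV}(d^*,d^E)=d^E(g)-d^*(g)$, while $\mathrm D_{\rm TV}(d^\pi,d^E)\ge d^E(g)-d^\pi(g)$. A general $\sigma$ moves $d^E$ by $\sigma$ in total variation, which changes the difference by at most $2\sigma$.

(c) Let $r$ be the least integer with $B^r\ge4/\theta$. Then $B^r<4B/\theta$, so $nB^{r-k}<1/4$, and in particular $r<k$. Draw the code uniformly. With probability at least $3/4$, no trajectory reaches $x_{k-r}$.

This event, and the data on it, are determined by the initial states, the sampled actions and the first $k-r$ digits. Given these and the learner's randomness, the last $r$ digits remain uniform. For a fixed policy and prefix, the values of $v$ over the $B^r$ suffixes sum to at most one. By Markov's inequality, the conditional probability that $v(\hat\pi)\ge\theta$ is at most $B^{-r}/\theta\le1/4$. So $\Pr(v(\hat\pi)<\theta)\ge1/2$ on average over codes, and hence for some code. ∎

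### A.2 Proof of Theorem 1

We use $k^*+1\le H(1+\log(1/\epsilon))\le H/\epsilon$ and $\gamma\le1-1/(2H)$. Convexity and $\psi(0)=0$ also give $\psi(cx)\le c\psi(x)$ for $c\in[0,1]$.

**Upper bound.** Set $k=\lceil k^*\rceil+2$ and $\eta=\epsilon^2/(10H)$, and take $W$ from Lemma 1. Apply Lemma 2 with $\ell=\mathrm D_{\rm TV}(\cdot,d^E)$, $\Lambda=1$ and $\zeta=0$. Its sample requirement is $\mathrm{poly}(S,B,C,H,1/\epsilon)B^{k^*}$. On its success event, every $\pi\in\Pi_K$ satisfies
$$r:=\ell(d^{\hat\pi})-\ell(d^\pi)-4\eta\le\bar p .$$
We must show that $r+4\eta\le\epsilon$, and we may assume $r>0$.

Suppose first that the first term attains the minimum in (2), so that $K=\epsilon bH\psi(k^*/H)$. By (6) and (7),
$$r\le\bar p\le\epsilon\,\frac{\psi(k^*/H)}{\psi((k^*+1)/H)}\le\frac{\epsilon k^*}{k^*+1}\le\epsilon-\frac{\epsilon^2}H\le\epsilon-4\eta .$$

Otherwise $1-1/C=\epsilon\gamma^{-k^*}$. We have $p_W(\pi^O)=0$, and Assumption 1 gives $\ell(d^O)\le1-1/C$. Lemma 2 with comparator $\pi^O$ therefore gives $\ell(d^{\hat\pi})\le1-1/C+3\eta$. By (8),
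$$\epsilon\gamma^{-k^*}\ge r+\ell(d^\pi)\ge r+(1-\eta)r(\gamma^{-k}-1)\ge(1-\eta)r\gamma^{-k}.$$
Thus $(1-\eta)r\le\epsilon\gamma\le\epsilon-\epsilon/(2H)$. Since $r\le1$, we obtain $r+4\eta\le\epsilon-\epsilon/(2H)+5\eta\le\epsilon$.

**Lower bound.** We may assume that the claimed bound is at least one, so $k^*\ge3$. Use the lock with
$$k=\lfloor k^*\rfloor-1,\qquad\theta=\frac\epsilon{2H},\qquad p=\frac\epsilon{1-\theta},\qquad q=p\gamma^{-k},\qquad\sigma=0 .$$
It has $k+2\le S$ states. Since $\gamma\le1-\theta$ and $k\le k^*-1$, we have $q\le\epsilon\gamma^{-k^*}\le1-1/C$.

Since $k^*\le1/\theta$, we also have $k/k^*\le1-\theta$. Lemma 3(a), (6) and (2) give
$$\mathrm D_{\rm KL}(d^*\|d^E)\le pbH\psi(k/H)\le\epsilon bH\psi(k^*/H)\le K .$$
If $1\le n\le\epsilon B^{k^*-3}/(32H)$, then $n\le\theta B^{k-1}/16$. By Lemma 3(b) and (c), every learner has regret greater than $p(1-\theta)=\epsilon$ with probability at least $1/2$ on some code. ∎

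### A.3 Proof of Theorem 2

For any $k=(1+o(1))\log_Bn$, we have $k\to\infty$ and $k=o(H)$. So (6) gives
$$bG(k)=(1+o(1))\frac{\log^2n}{2bH}. \tag{9}$$

**Upper bound.** Let $\ell=\mathrm D_{\rm KL}(\cdot\|d^E)$, which takes values in $[0,L]$. We begin with a standard continuity estimate. If $\mathrm D_{\rm TV}(d,d')=x$, write $d=(1-x)\nu+x\nu_1$ and $d'=(1-x)\nu+x\nu_2$ for distributions $\nu,\nu_1,\nu_2$. Convexity gives $\ell(d')\le(1-x)\ell(\nu)+xL$.

The entropy of a two-component mixture exceeds the weighted average of the entropies by at most the binary entropy $h(x)$. Hence $\ell(d)\ge(1-x)\ell(\nu)-h(x)$. Also, $h(x)\le x\log(e/x)\le x\log(1/\eta)+\eta$. So Lemma 2 applies with $\Lambda=L+\log(1/\eta)$ and $\zeta=\eta$.

Take $\eta=(HL)^{-2}$, so that $\Lambda=(1+o(1))L$. For $k\le H$ and $W$ as in Lemma 1, the sample requirement is $B^kH^{O(1)}$. It is therefore met by some $k=(1-o(1))\log_Bn$. Let $\pi$ minimize (1). Lemma 2 and (7) give
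$$\ell(d^{\hat\pi})\le\Big(1+\frac\Lambda{bG(k)}\Big)\ell(d^\pi)+(4\Lambda+3)\eta .$$
The last term is at most $1/H$ for large $H$. By (9), and because $HL/\log^2n\to\infty$, the factor is $(2+o(1))bHL/\log^2n$.

**Lower bound.** Use the lock with $q=1/2$, $\theta=1/H$, $k=\lceil\log_B(16nH)\rceil+1$ and $\sigma=e^{-L}$. For large $H$ we have $\sigma\le d^O(z)$ and $d^E(x_i)\ge n^{-1-o(1)}\ge e^{-L}$, so the instance is allowed.

Here $p\to1/2$ and $C\sigma\le Cn^{-2}=o(G(k))$. Lemma 3(a) bounds the optimum of (1) by $(1/2+o(1))bG(k)$.

By Lemma 3(b) and (c), on some code the learner has $d^{\hat\pi}(z)\ge p(1-1/H)$ with probability at least $1/2$. Data processing for the indicator of $z$ then gives
$$\ell(d^{\hat\pi})\ge d^{\hat\pi}(z)L-\log2\ge(1/2-o(1))L .$$
Thus $\alpha^*\ge(1-o(1))L/(bG(k))$, and (9) finishes the proof. ∎

### A.4 Proof of Theorem 3

Let $\phi(u)=f(u)/u$ for $u\ge1$, with $\phi(u)=0$ for $u<1$ and $\phi(\infty)=\infty$. This function is nondecreasing, because both $f(u)/(u-1)$ and $(u-1)/u$ are nonnegative and nondecreasing for $u>1$.

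The function $F(t)=\int_0^t\phi(e^y)\,dy$ is convex and superlinear, with $F(0)=0$. The number $t^*=\log N_f$ solves $F(t^*)=KHb/\epsilon$, so $t^*\to\infty$ and $t^*=o(H)$. Monotonicity also gives
$$F((k-1)b)\le b\sum_{i=0}^{k-1}\phi(B^i)\le F(kb). \tag{10}$$

**Upper bound.** Take $k=\lceil t^*/b\rceil+2$ and $\eta=\epsilon/(4H)$. For any comparator, Lemma 1, (10) and $(1-\gamma)/\gamma\ge1/H$ give
$$K\ge\frac{\bar p\,F(t^*+b)}{bH}\ge\bar p\,\frac K\epsilon\cdot\frac{t^*+b}{t^*}.$$
For large $H$, it follows that $\bar p\le\epsilon-\epsilon/H$. Lemma 2 then gives regret at most $\bar p+4\eta\le\epsilon$ from $N_fH^{O(1)}$ trajectories.

**Lower bound.** Fix $\delta\in(0,1)$ small enough that $q=(1+\delta)\epsilon\le1-1/C$. Use the lock with $k=\lfloor(1-\delta)t^*/b\rfloor$, $\sigma=0$ and $\theta=1/H$. Both $d^*(g)$ and $d^E(g)$ tend to one, so the goal contributes $o(1)$ to $\mathrm D_f$. By (10) and convexity, for large $H$,
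$$\mathrm D_f(d^*\|d^E)\le\frac{qF(kb)}{bH}+o(1)\le(1-\delta^2)K+o(1)\le K .$$
Moreover, $p(1-\theta)\to q>\epsilon$. Lemma 3(b) and (c) give $\log n_f^*\ge(1-\delta)t^*-O(\log H)$. Since $\delta$ can be arbitrarily small, the theorem follows. ∎

### A.5 Proofs of Propositions 1–4

**Proof of Proposition 1.** Let the expert act uniformly in the lock, with one change: it moves from $z$ to $g$ with probability $\lambda/H$ at each step. Its occupancy has the form used in Lemma 3, with
$$\sigma=d^O(z)\,\frac{1-\gamma}{1-\gamma+\gamma\lambda/H}\le\frac3\lambda .$$
Take $q=\epsilon+7/\lambda$, $\theta=1/H$ and $k=\lfloor(1-\delta/2)\sqrt{2KH/(b\epsilon)}\rfloor$. Choose the constant $\lambda$ so large that
$$q\le1-1/C\qquad\text{and}\qquad(1-\delta/2)^2Kq/\epsilon+3C/\lambda<K .$$
As $H\to\infty$, we have $p\to q$ and $pbG(k)\to(1-\delta/2)^2Kq/\epsilon$. For large $H$, Lemma 3(a) therefore gives mismatch at most $K$, and $p(1-\theta)-2\sigma>\epsilon$. Lemma 3(b) and (c) yield $n^*\ge B^{k-1}/(16H)$, which proves the claim. ∎

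**Proof of Proposition 2.** For the upper bound, let $W=Ce^{1+4KH/\epsilon}$ and $\pi\in\Pi_K$. On $U$ we have $\log(d^\pi/d^E)-1>4KH/\epsilon$. Since $\mathbb E_{d^\pi}(\log(d^\pi/d^E)-1)_+\le K$, it follows that $d^\pi(U)\le\epsilon/(4H)$. Hence $p_W(\pi)\le2H\,d^\pi(U)\le\epsilon/2$. Now apply Lemma 2 with $\eta=\epsilon/6$.

For the lower bound, use states $y,x,g,z$, with $g$ and $z$ absorbing, and two actions. Let $q=4\epsilon$ and $\mu_0=q\delta_y+(1-q)\delta_g$. Both actions lead from $y$ to $x$. At $x$, a secret action leads to $g$ and the other leads to $z$.

Put $t=KH/q$. The expert goes from $y$ to $g$ through $x$ with probability $e^{-t}$, and directly otherwise. Let $d^O=d^E$, with uniform actions. The imitator that takes the secret action has KL-divergence at most $q\gamma(1-\gamma)t\le K$.

If $n\le e^t/4$, then with probability at least $3/4$ no sampled transition starts at $x$. For a uniformly random secret, the learner therefore gives the correct action probability at most $1/2$ on an event of probability at least $3/8$. As in Lemma 3(b), its regret on that event is at least the lost goal occupancy, which is at least $q\gamma^2/2>\epsilon$. ∎

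**Proof of Proposition 3.** Let $\iota=\log(8|\mathcal T|)$. Let $\mathcal V$ consist of the kernels whose log-likelihood is within $\iota$ of the maximum. Return a stationary policy minimizing $\max_{M\in\mathcal V}\mathrm D_{\rm TV}(d_M^\pi,d^E)$, where $d_M^\pi$ is the occupancy under kernel $M$.

Let $Z_M$ be the likelihood ratio of $M$ to $T$. Put $e_M(s,a)=\mathrm D_{\rm TV}(M(\cdot\mid s,a),T(\cdot\mid s,a))$, and let $\Delta_M$ be the mean of $e_M^2$ under the data distribution. Since $\sum_{s'}\sqrt{M(s'\mid s,a)T(s'\mid s,a)}\le1-e_M(s,a)^2/2$, we have
$$\mathbb EZ_M\le1,\qquad\mathbb E\sqrt{Z_M}\le e^{-n\Delta_M/2}.$$
By Markov's inequality and a union bound, with probability at least $3/4$ all $M$ satisfy $Z_M\le e^\iota$ and $\sqrt{Z_M}\le e^{\iota-n\Delta_M/2}$. Then $T\in\mathcal V$. Every $M\in\mathcal V$ has $Z_M\ge e^{-\iota}$, and hence $\Delta_M\le3\iota/n$.

Couple the runs of $\pi$ under $T$ and $M\in\mathcal V$ until they first separate. Separations after time $\tau$ contribute at most $p_W(\pi)$ to the distance between the occupancies. Every other separation arises from a transition out of a state not in $U$. Therefore
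$$\mathrm D_{\rm TV}(d_M^\pi,d^\pi)\le p_W(\pi)+H\,\mathbb E_{s\sim d^\pi,\,a\sim\pi}\big[\mathbf 1\{s\notin U\}e_M(s,a)\big]\le p_W(\pi)+H\sqrt{WB\Delta_M}.$$
For $n\ge H^2WB\iota/\eta^2$, the last term is at most $3\eta$. Since $T\in\mathcal V$, this gives the conclusion of Lemma 2 for the total variation loss. The upper-bound argument of Section A.2 now applies unchanged. ∎

**Proof of Proposition 4.** The upper bound is a special case of Theorem 1. For the lower bound, use the lock of Section A.2 with $d^E=\delta_g$. Assumption 1 still holds, because $d^O(g)\ge1/C$. The regret is exactly $p(1-v(\hat\pi))$. Since $\delta_g$ does not depend on the code, Lemma 3(c) applies as before. ∎
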